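# The spike cost of encoding continuous dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking networks can compute by encoding the dynamics of a continuous rate network. We determine how many spikes this takes for deterministic networks of $N$ neurons, $J$ encoded variables, worst-case $J$-dimensional inputs of norm at most $v$, and small error $\varepsilon$. We assume that $v$ is at least twice a bound on the recurrent drive and that synapses decay at least as fast as the encoded variables.

If each neuron receives one linear projection of the input and neurons interact only through spikes, the total spike rate is at least $(v/\varepsilon)J/(3+\sqrt{\ln(N/J)})^2$, whatever the dendrites and the readout. For uncoupled variables, equal time constants and $1\ll\ln(N/J)\ll J$, this bound is sharp, including its leading constant.

For general couplings and $N\ge5J$, we find the optimal rate up to an absolute factor among integrate-and-fire networks with a common membrane time constant and linear readout. It is the sum of a membrane cost and a synaptic cost. The dendritic networks of Thalmeier et al. pay the product of the two time scale ratios involved. We construct networks from the same components that pay only their sum.

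## Author Summary

Nerve cells forget their input within a fraction of a second, yet networks of them represent signals that last much longer. Doing so costs spikes. We show that in the worst case, adding cells reduces the total cost only logarithmically, even when spike times can be read exactly. We also show that a known network design uses more spikes than necessary for slow signals, and we give a design that is optimal up to a constant factor at high precision.

## Introduction

A spiking network that represents continuous variables must balance precision against activity. In predictive spike coding, a neuron fires when this reduces the decoding error [2,3]. Thalmeier, Uhlmann, Kappen and Memmesheimer [1] used nonlinear dendrites to extend the scheme to nonlinear reservoirs. Their *continuous signal coding spiking neural networks* (CSNs) encode many variables at once, and these variables can be much slower than the membranes and synapses. Their simulations show a trade-off between spike rate and network size (Fig. F in [1]).

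How far could better decoders, dendrites or spike rules improve this trade-off? Counting bits does not answer the question, because a spike time is a real number. In control theory, event timing is known to circumvent the classical data-rate bound [4–6].

Here we first prove a lower bound that allows exact timing and arbitrary processing of spikes. We show that CSNs with doubled thresholds attain it asymptotically in the simplest setting. We then derive the additional costs of membrane leak and synaptic decay. Finally, we show that CSNs multiply these costs, and we construct networks that add them.

## Results

### Network architecture

The dynamics to be encoded are those of Equation (11) in [1],
$$\dot x=f(x)+c(t),\qquad f(x)=-\lambda_xx+A\tanh x,\qquad x\in\mathbb R^J. \tag{1}$$
The map $f$ is Lipschitz with constant $\Lambda=\lambda_x+\|A\|$, where $\|A\|$ is the spectral norm. An input is *admissible* if it is piecewise continuous and its Euclidean norm satisfies $|c(t)|\le v$.

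An *LIF network* consists of $N$ leaky integrate-and-fire neurons with spike trains $s_n$ and
$$\dot V_n=-\lambda_VV_n+g_n\cdot c+F_n(r)-\sum_mU_{nm}s_m,\qquad \dot r_n=-\lambda_sr_n+s_n. \tag{2}$$
The input weights $g_n\in\mathbb R^J$, the fast couplings $U$, the thresholds and the continuous functions $F_n$ are arbitrary. This includes the saturating synapses and the nonlinear dendrites of [1]. Throughout we assume
$$N\ge J,\qquad \lambda_V>0,\qquad\lambda_s\ge\lambda_x>0,\qquad v>0,\qquad v\ge2\|A\|\sqrt J.$$

The output $z(t)\in\mathbb R^J$ may be any function of $t$ and the spikes up to $t$. The readout is *linear* if $z=\Gamma r+z_0$ for a matrix $\Gamma$ and a vector $z_0$.

By *CSN* we mean the network with nonlinear dendrites of [1], started at rest. Its decoder is $\Gamma=\gamma D$, where $D$ has unit columns $d_n$. Its output is $z=\Gamma r$. Without the spike penalty $\mu$ of [1], its potentials are proportional to $d_n\cdot E$, where
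$$\dot E=-\lambda_VE+c+f(z)+\lambda_sz-\gamma Ds. \tag{3}$$
Neuron $n$ fires when $d_n\cdot E\ge\gamma/2$.

Some bounds hold for *general networks*. Here the neurons are arbitrary deterministic systems. Neuron $n$ receives the scalar $g_n\cdot c$, and neurons interact only through spikes. Methods gives the precise condition.

### Accuracy and spike cost

A network has *accuracy* $\varepsilon$ if to each admissible input one can causally assign an absolutely continuous signal $x$ with $x(0)=0$ and
$$|x-z|\le\varepsilon\ \text{ for all }t,\qquad|\dot x-f(x)-c|\le\Lambda\varepsilon\ \text{ for almost all }t. \tag{4}$$
The second tolerance is the change in $f$ that an error $\varepsilon$ can cause. This definition also applies to chaotic reservoirs. A network whose output stays within $\varepsilon$ of the exact solution of (1) satisfies it. Conversely, if $\|A\|<\lambda_x$, then (4) keeps the output within $2\lambda_x\varepsilon/(\lambda_x-\|A\|)$ of that solution.

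We define the total spike rate $R$ and the dimensionless *cost* $C$ by
$$R=\sup_c\ \limsup_{t\to\infty}\frac{\#\{\text{spikes in }[0,t]\}}{t},\qquad C=\frac{\varepsilon R}{v},$$
and we write
$$L=\ln\frac NJ,\qquad\Phi=1+\frac J{1+L}.$$
"Small $\varepsilon$" means below a positive number that depends on $J,N,A,v$ and the time constants, but not on the network. All proofs are in the Supporting information.

### The trade-off between spike rate and network size

**Theorem 1.**

(a) *For small $\varepsilon$, every general network with accuracy $\varepsilon$, with any readout, has*
$$C\ge\frac{J}{(3+\sqrt L)^2}.$$

(b) *Let $\lambda_V=\lambda_s=\lambda_x$, and let $L\ge L_0$, an absolute constant. For every $\varepsilon>0$ there is a CSN with doubled thresholds that has accuracy $\varepsilon$ and*
$$C\le\Big(1+\frac{\|A\|\sqrt J}{v}\Big)\Big(1+\frac{J+1}{L-2\ln L}\Big).$$

For $A=0$ and equal time constants, the optimal rate at small $\varepsilon$ is therefore
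$$R=(1+o(1))\,\frac v\varepsilon\,\frac{J}{\ln(N/J)}\qquad(L\to\infty,\ L/J\to0). \tag{5}$$
For other $A$, the two bounds differ in this limit by at most a factor $3/2$.

To interpret (5), note that the input enlarges the log-volume of an uncertainty ball of radius $\varepsilon$ at rate $Jv/\varepsilon$. A spike is thus worth $\ln(N/J)$ nats. Reading exact spike times with an arbitrary decoder gains nothing at leading order over a linear readout.

### The costs of leaky membranes and decaying synapses

Additional costs arise when the encoded dynamics are slower than the neurons.

**Theorem 2.** *For small $\varepsilon$, networks with accuracy $\varepsilon$ satisfy the following bounds.*

(a) *Every LIF network, with any readout, has $\displaystyle C\ge\frac{\Phi}{1500}\frac{\lambda_V}{\Lambda}$.*

(b) *Every general network with linear readout has $\displaystyle C\ge\frac{\Phi}{50}\frac{\lambda_s}{\lambda_x}$.*

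The first bound holds because small input excursions can leak out of the membranes without changing any spike. The second holds because the decaying output must be rebuilt. For $A=0$, constant inputs already force the second cost.

A CSN uses the same spikes for both purposes. They must be small enough to report weak inputs, and these small spikes must then sustain the whole output.

**Theorem 3.** *For small $\varepsilon$, every CSN with accuracy $\varepsilon$ has*
$$C\ge\frac{\Phi}{300}\,\frac{\lambda_V}{\Lambda}\,\frac{\lambda_s}{\lambda_x}.$$
*This remains true with raised thresholds or a spike penalty $\mu\ge0$.*

### Networks that restore the leaked signal

We separate the two purposes by using three populations. The *output* and *sensor* populations have $M=\lfloor(N-J)/2\rfloor$ neurons each, with potentials $d_n\cdot E$ and $d_n\cdot Y$ and thresholds $\gamma_1$ and $\gamma_2$. The *memory* population has $J$ neurons, with potentials $W_j$ and threshold $\theta/2$. Any remaining neuron is silent. Let $\mathbf 1=(1,\dots,1)$ and
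$$z=\gamma_1Dr^{(1)},\qquad u=\gamma_2Dr^{(2)}+\theta r^{(3)}-b\mathbf 1.$$
The dynamics are
$$\begin{aligned}
\dot E&=-\lambda_VE+c+f(z)+\lambda_sz+\lambda_V(u-z)-\gamma_1Ds^{(1)},\\
\dot Y&=-\lambda_VY+c-\gamma_2Ds^{(2)},\\
\dot W&=-\lambda_VW+\lambda_s(u+b\mathbf 1)+f(z)-\theta s^{(3)}.
\end{aligned} \tag{6}$$
All potentials and currents start at zero, except $r^{(3)}(0)=b\mathbf 1/\theta$. This is an LIF network with linear readout. It uses linear synapses, constant biases and at most $J$ tanh dendrites per neuron.

The output population is a CSN with doubled thresholds and one additional current, $\lambda_V(u-z)$. The sensors report the input with small spikes but hold no memory. The memory neurons are the directly coding neurons of [1], driven to fire tonically. Their potentials sweep almost uniformly from $-\theta/2$ to $\theta/2$, so the net effect of their leak is only of order $\theta^2$. They can therefore use comparatively large and rare spikes.

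**Theorem 4.** *Let $N\ge5J$. For small $\varepsilon$, the parameters in (6) can be chosen so that the network has accuracy $\varepsilon$ and*
$$C\le K\,\Phi\Big(\frac{\lambda_V}{\Lambda}+\frac{\lambda_s}{\lambda_x}\Big),$$
*where $K$ is an absolute constant.*

For $N\ge5J$ and small $\varepsilon$, Theorems 2 and 4 give the optimal rate of LIF networks with linear readout, up to absolute constants:
$$R\asymp\frac v\varepsilon\Big(1+\frac{J}{\ln(eN/J)}\Big)\Big(\frac{\lambda_V}{\Lambda}+\frac{\lambda_s}{\lambda_x}\Big). \tag{7}$$
If the membrane term is at least comparable to the synaptic term, nonlinear readouts gain at most a constant factor. The improvement over CSNs is at least of order $\min(\lambda_V/\Lambda,\lambda_s/\lambda_x)$, which is unbounded as the encoded dynamics become slower.

For example, let $A=0$, and let $\delta=\lambda_x\varepsilon/v$ be the error relative to the range of the signal. Once $\delta$ is small enough, (7) reads $R\asymp\Phi(\lambda_V+\lambda_s)/\delta$. This does not depend on the memory time $1/\lambda_x$. A CSN needs a rate of order at least $\Phi\lambda_V\lambda_s/(\lambda_x\delta)$.

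## Discussion

Previous analyses of predictive spike coding describe particular networks. Boerlin et al. [2] obtained errors proportional to $1/N$ for low-dimensional signals. Calaim et al. [3] described the error by a bounding polytope and studied the effects of dimension and redundancy. Both works also consider raised thresholds. Schwemmer et al. [7] compensated spike-generating currents with additional synaptic kernels. Recent lower bounds on spike counts concern discrete time and count binary patterns or assume a rate code [8,9]. We know of no earlier matching bounds that allow exact spike times and arbitrary dendrites.

Several of our tools have precedents. The proof of Theorem 1a combines the volume growth behind data-rate theorems [4] with a counting argument related to sample compression [10]. The factor $J/\ln(eN/J)$ is familiar from the approximation of balls by polytopes with few vertices [11,12], and Theorem 2b uses a standard covering argument of this kind. The spike rule with doubled threshold is a fixed-step form of matching pursuit [13]. Memory by tuned self-excitation, and its analysis by averaging, appear in [14].

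Our lower bounds concern deterministic networks that must handle all admissible inputs. They do not bound the cost of generating one learned trajectory or of processing the low-dimensional inputs in the applications of [1]. Theorem 2a uses a common membrane time constant, and we leave open what heterogeneous time constants or noise can save. The construction requires tuned couplings. The constants in Theorems 2–4 are not optimized, so we claim no numerical gain at the parameters simulated in [1].

## Methods

### Spike generation and general networks

Each network has a fixed initial state. In an LIF network, neurons at or above threshold fire one at a time. The neuron with the largest excess fires first, with ties broken by index, and fast couplings act after each spike. The output is evaluated after all spikes at a given instant. If spikes accumulate in finite time, we set $R=\infty$. All maps are assumed Borel measurable.

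A general network is a causal map from inputs to $N$ spike trains that has the following property for some vectors $g_1,\dots,g_N$.

**(P)** Let $c=c'$ up to time $t_0$. Let $S$ contain every neuron that fires in $(t_0,t_1]$ under either input. If $g_n\cdot c=g_n\cdot c'$ on $(t_0,t_1]$ for all $n\in S$, then the spike trains agree up to $t_1$.

LIF networks satisfy (P). Until the first differing spike, every neuron in $S$ has the same potential in both runs. Only these neurons fire, so no first difference can occur.

### Published results used

Let $\omega_d$ be the volume of the $d$-dimensional unit ball. The *volume radius* of a subset of a $d$-dimensional affine space is the radius of the $d$-ball with the same volume. The *mean width* of $Q$ is the average of $\sup_{\xi,\xi'\in Q}h\cdot(\xi-\xi')$ over unit vectors $h$.

*Urysohn's inequality* [15]. The mean width of a bounded measurable subset of $\mathbb R^d$ is at least twice its volume radius.

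*The net theorem for half-spaces* [16,17]. There is an absolute constant $K_0$ with the following property. For any probability measure on $\mathbb R^J$ and $0<p\le1/2$, a sample of $M\ge K_0(J/p)\ln(1/p)$ independent points meets every closed half-space of measure at least $p$, with positive probability.

## S1 Supporting information

Constants in $O(\cdot)$ may depend on $J,N,A,v$ and the time constants. They do not depend on $\varepsilon$, time, the input or the network.

Since $|A\tanh x|\le v/2$, a signal with $x(0)=0$ and $|\dot x-f(x)-c|\le v/2$ satisfies $|\dot x+\lambda_xx|\le2v$. Hence
$$|x|\le2v/\lambda_x,\qquad|\dot x|\le4v. \tag{S1}$$

### 1. Few active neurons leave a large set of inputs unresolved

Let $B$ be the unit ball of $\mathbb R^J$. Define the increasing function
$$\beta(q)=\frac q{1-q}\Big(L+\frac32\ln\frac eq\Big),\qquad0<q<1.$$

**Lemma 1.** *Let $k=\lfloor qJ\rfloor$. Suppose that $B$ is covered by measurable sets $\Omega_S\subset B$, indexed by the $k$-element subsets $S$ of $\{1,\dots,N\}$. Then some $\Omega_S$ contains a set $Q$ with the following properties. It lies in an affine space of dimension $J-k$ and has volume radius at least $e^{-\beta(q)}$ there. For each $n\in S$, the value $g_n\cdot\xi$ is constant on $Q$.*

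*Proof.* For $k=0$, take $Q=B$. Otherwise, some $\Omega_S$ has volume at least $\omega_J/\binom Nk$. Choose a $k$-dimensional subspace $H$ containing the $g_n$ with $n\in S$. By Fubini's theorem, some slice $Q$ of $\Omega_S$ parallel to $H^\perp$ has volume at least $\omega_J/\big(\binom Nk\omega_k\big)$.

The ball $B$ contains the product of a $k$-ball of radius $\sqrt{k/J}$ and a $(J-k)$-ball of radius $\sqrt{1-k/J}$. Therefore
$$\omega_J\ge\omega_k\,\omega_{J-k}\,(eJ/k)^{-k/2}.$$
Also $\binom Nk\le e^{kL}(eJ/k)^k$. So $Q$ has volume radius at least $e^{-\beta(k/J)}\ge e^{-\beta(q)}$. ∎

### 2. Proof of Theorem 1a

We feed the network's own error back as its input. This amplifies differences between inputs while keeping them parallel to one vector, so that (P) continues to apply.

**Parameters.** Put $a=\sqrt L$, $q=1/(a+2)$ and $k=\lfloor qJ\rfloor$. Using $\ln(a+2)\le\ln2+a/2$, we get
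$$\frac{1+\beta(q)}q=a+2+\frac{a+2}{a+1}\Big(a^2+\frac32+\frac32\ln(a+2)\Big)\le a^2+3.5a+7.1<(a+3)^2.$$
Choose $\beta'>\beta(q)$, $\eta>0$ and an integer $m$ such that
$$(1+\eta)(1+\beta')/q\le(a+3)^2,\qquad(1+\beta'/m)^m>e^{\beta(q)}.$$
Set $\ell=(1+\eta)\varepsilon$ and $t_j=(1+j\beta'/m)\ell/v$ for $0\le j\le m$. Let $T=t_m$.

We claim that every admissible input history has a continuation of duration $T$ that causes more than $k$ spikes.

**The continuations.** Shift time so that the history ends at $0$. By causality, the value $x_0$ of the encoded signal at this time is the same for all continuations. Put
$$p(t)=\int_0^tc,\qquad\hat p(t)=z(t)-x_0-tf(x_0).$$
Given the history, $\hat p$ is determined by the spikes. By (4) and (S1), for $t\le T$ and small $\varepsilon$,
$$|p-\hat p|\le\varepsilon+\Lambda\varepsilon T+2\Lambda vT^2=\varepsilon+O(\varepsilon^2)\le\ell. \tag{S2}$$
For $\xi\in B$, define recursively
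$$c_\xi=v\xi\ \text{ on }(0,t_0],\qquad c_\xi=\frac v\ell\big(p(t_j)-\hat p(t_j)\big)\ \text{ on }(t_j,t_{j+1}].$$
These inputs are admissible by (S2) and induction. They give
$$p(t_0)=\ell\xi,\qquad p(t_{j+1})=(1+\beta'/m)\,p(t_j)-(\beta'/m)\,\hat p(t_j). \tag{S3}$$

**Some continuation causes many spikes.** Suppose that each $c_\xi$ causes at most $k$ spikes in $(0,T]$. Let $\Omega_S$ consist of the $\xi$ for which only neurons in $S$ fire there. Take $S$ and $Q$ from Lemma 1.

Let $\xi,\xi'\in Q$. We show by induction that their spikes agree up to $t_j$ and that
$$p_\xi(t_j)-p_{\xi'}(t_j)=\ell(1+\beta'/m)^j(\xi-\xi').$$
For $j=0$ this follows from (P). If it holds up to $j$, the two values of $\hat p(t_j)$ agree. Then $c_\xi-c_{\xi'}$ is parallel to $\xi-\xi'$ throughout $(0,t_{j+1}]$, and hence orthogonal to $g_n$ for $n\in S$. Property (P) and (S3) give the statement for $j+1$.

Thus $\{p_\xi(T):\xi\in Q\}$ is a translate of $\ell(1+\beta'/m)^mQ$, whose volume radius exceeds $\ell$. But by (S2), it lies in the ball of radius $\ell$ around the common value $\hat p(T)$. This contradiction proves the claim.

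Concatenating such continuations gives $R\ge qJ/T$. Therefore
$$C\ge\frac{qJ}{(1+\eta)(1+\beta')}\ge\frac J{(3+\sqrt L)^2}.\qquad∎$$

### 3. Doubled thresholds and proof of Theorem 1b

For a matrix $D$ with unit columns $d_1,\dots,d_M$, put
$$\sigma=\min_{|h|=1}\max_n d_n\cdot h.$$
If $\sigma>0$, also put
$$\kappa=\frac1{1-\sqrt{1-\sigma^2}},\qquad\text{so that}\qquad1\le\kappa\le\frac2{\sigma^2}.$$

**Lemma 2.** *Let $\sigma,\rho>0$, $\gamma=\sigma\rho$ and $\lambda\ge0$. Suppose that $E(0)=0$ and $\dot E=-\lambda E+w-\gamma Ds$, where $w$ is locally bounded and neuron $n$ fires when $d_n\cdot E\ge\gamma$. Then $|E|\le\rho$, and there are at most $(\kappa/\rho)\int_0^t|w|$ spikes up to time $t$.*

*Proof.* While all neurons are below threshold, $\sigma|E|<\gamma$. At a spike,
$$|E-\gamma d_n|^2\le|E|^2-\gamma^2.$$
Hence $|E|\le\rho$ always. The function $a-\sqrt{a^2-\gamma^2}$ decreases in $a$, so each spike lowers $|E|$ by at least $\rho-\sqrt{\rho^2-\gamma^2}=\rho/\kappa$. Between spikes, $|E|$ grows at rate at most $|w|$. ∎

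This is the reason for doubling the threshold. A spike at the original threshold $\gamma/2$ leaves $|E|$ unchanged.

**Lemma 3.** *Write $L'=\ln(M/J)$. If $L'\ge L_0$, there is a $D$ with*
$$\kappa\le1+\frac{J+1}{L'-2\ln L'}.$$
*For every $M\ge2J$, there is a $D$ with $\kappa\le K_1\big(1+J/(1+L')\big)$, where $K_1$ is absolute.*

*Proof.* Put $a=L'-2\ln L'$, and define $\sigma_0>0$ by $1-\sigma_0^2=e^{-2a/(J+1)}$. Let $p$ be the probability that a uniform unit vector $d$ satisfies $d\cdot h\ge\sigma_0$, for a fixed unit vector $h$. The cone over this spherical cap contains $\{\xi\in B:\xi\cdot h\ge\sigma_0\}$. Substitute $1-t^2=e^{-2\zeta/(J+1)}$, and use $t^2\le2\zeta/(J+1)$ and $\omega_{J-1}/\omega_J\ge\sqrt{J/2\pi}$. This gives
$$p\ge\frac{\omega_{J-1}}{\omega_J}\int_{\sigma_0}^1(1-t^2)^{\frac{J-1}2}dt\ge\sqrt{\frac J{2\pi}}\int_a^{a+1}\frac{e^{-\zeta}\,d\zeta}{\sqrt{2\zeta(J+1)}}\ge\frac{e^{-a}}{8\sqrt{a+1}}.$$
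For $L'\ge4$ we obtain $p\ge p_0:=L'^{3/2}e^{-L'}/8$ and
$$K_0(J/p_0)\ln(1/p_0)\le8K_0M/\sqrt{L'}.$$
The right side is at most $M$ if $L_0$ is large enough. The net theorem then provides $D$ with $\sigma\ge\sigma_0$. Hence
$$\kappa\le\big(1-e^{-a/(J+1)}\big)^{-1}\le1+(J+1)/a.$$

For $M\ge2J$ and $L'<L_0$, use the coordinate vectors and their negatives, with repetitions. They give $\sigma^2=1/J$ and $\kappa\le2J$. ∎

**Proof of Theorem 1b.** Use (3) with $\gamma=\sigma\varepsilon$ and threshold $\gamma$. For equal time constants, Lemma 2 applies with $w=c+A\tanh z$. The continuous signal $x=z+E$ satisfies $|x-z|\le\varepsilon$ and
$$|\dot x-f(x)-c|=|A(\tanh z-\tanh x)|\le\Lambda\varepsilon.$$
So for every $D$ with $\sigma>0$, the network has accuracy $\varepsilon$ and
$$C\le\kappa\,(1+\|A\|\sqrt J/v). \tag{S4}$$
Now choose $D$ by Lemma 3 with $M=N$. ∎

### 4. Proof of Theorem 2

In both parts, let $q=1/(4(1+L))$ and $k=\lfloor qJ\rfloor$. Then $k\le J/4$ and
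$$k+1\ge\max(1,qJ)\ge\Phi/5.$$

**(a) Membrane leak.** We have
$$\beta(q)\le\frac43\cdot\frac{L+\frac32\ln(4e(1+L))}{4(1+L)}\le1.2,$$
so $e^{-\beta(q)}>0.3$.

Define $y$ by $\dot y=-\lambda_Vy+c$ and $y(0)=0$. By (2), $V_n-g_n\cdot y$ is determined by the past spikes.

Divide time into windows of length $T=150\Lambda\varepsilon/(\lambda_Vv)$. In window $j$, with local time $t\in[0,T]$, choose $\xi_j\in B$ and set
$$y=\tfrac v2\min(t,T-t)\,\xi_j,\qquad c=\dot y+\lambda_Vy.$$
This input is admissible if $\lambda_VT\le2$, which holds for small $\varepsilon$. Its integral over the window is $(\lambda_VvT^2/8)\,\xi_j$.

We construct sets $Q_j\subset B$ such that all choices $\xi_j\in Q_j$ produce the same spikes. Suppose this has been done before window $j$. Since $y=0$ at the start of that window, the network state there does not depend on the earlier choices. There are two cases.

- If some $\xi$ causes more than $k$ spikes in the window, put $Q_j=\{\xi\}$ and call the window *busy*.
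- Otherwise, call it *quiet*. Define $\Omega_S$ as in Section 2 and take $Q_j$ from Lemma 1. By (P), all its elements produce the same spikes.

For a quiet window, let $\Pi$ be the orthogonal projection onto the $(J-k)$-dimensional subspace parallel to $Q_j$. For a uniform unit vector $h\in\mathbb R^J$, the direction of $\Pi h$ is uniform and independent of its length. Also $\mathbb E|\Pi h|\ge\mathbb E|\Pi h|^2\ge3/4$. By Urysohn's inequality, the mean width of $Q_j$ in $\mathbb R^J$ is at least $\frac34\cdot2\cdot0.3=0.45$.

Mean width is additive under Minkowski sums and is at most the diameter. If $n'$ of the first $n$ windows are quiet, it follows that
$$\operatorname{diam}(Q_1+\dots+Q_n)\ge0.45\,n'.$$

On the other hand, two inputs with the same spikes have encoded signals at distance at most $2\varepsilon$. Integrating (4) gives
$$\Big|\int_0^t(c-c')\Big|\le2\varepsilon+4\Lambda\varepsilon t.$$
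Consequently,
$$0.45\,n'\,\lambda_VvT^2/8\le2\varepsilon+4\Lambda\varepsilon nT.$$
By the choice of $T$, $\limsup n'/n\le32/67.5<1/2$. At least half of the windows are therefore busy in the long run. Hence $R\ge(k+1)/(2T)\ge\Phi/(10T)$, which is the stated bound.

**(b) Synaptic decay.** We first hold the signal near a given point $x^*$ with $|x^*|\le v/(2\lambda_x)$. Let $t_j=j\varepsilon/(4v)$, and use the admissible input
$$c=\lambda_xx^*-A\tanh x(t_j)\quad\text{on }(t_j,t_{j+1}].$$
By (4) and (S1), $|\dot x-\lambda_x(x^*-x)|\le2\Lambda\varepsilon$. At late times, therefore,
$$|x-x^*|\le3\Lambda\varepsilon/\lambda_x,\qquad|\dot x|\le5\Lambda\varepsilon. \tag{S5}$$

Take a late window of length $T=10\lambda_x\varepsilon/(\lambda_sv)$, and let $\nu\in\mathbb Z_{\ge0}^N$ be its vector of spike counts. Integrating $\dot z+\lambda_s(z-z_0)=\Gamma s$ yields
$$|\Gamma\nu-\lambda_sT(x^*-z_0)|\le2\varepsilon+O(\varepsilon^2)\le2.2\,\varepsilon.$$

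Suppose that $R<(k+1)/T$. Then for every $x^*$, some late window has at most $k$ spikes. The points $\lambda_sT(x^*-z_0)$ fill a ball of radius $5\varepsilon$. This ball is thus covered by $\binom{N+k}k$ balls of radius $2.2\,\varepsilon$. However,
$$\frac1J\ln\binom{N+k}k\le q\Big(L+\ln\frac{2e}q\Big)\le\frac{2L+3.08}{4(1+L)}\le0.77<\ln2.2.$$
Comparing volumes gives $5\le2.2^2$, which is false. Hence $R\ge\Phi/(5T)$. ∎

### 5. Proof of Theorem 3

Choose a unit vector $h$ with $\max_nd_n\cdot h=\sigma$, and apply the constant input $c=3\Lambda\varepsilon h$. If the network never fired, we would have $z=0$ and $|x|\le\varepsilon$. Then (4) would give $3\Lambda\varepsilon t\le\varepsilon+2\Lambda\varepsilon t$ for all $t$, which is impossible.

So the network fires. Before its first spike, for any $\mu$,
$$E=\frac{3\Lambda\varepsilon}{\lambda_V}(1-e^{-\lambda_Vt})\,h.$$
The thresholds are at least $\gamma/2$. It follows that $\sigma>0$ and
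$$\gamma\le6\sigma\Lambda\varepsilon/\lambda_V.$$

Next hold the signal near $x^*=vh/(2\lambda_x)$, as in (S5). Each spike raises $h\cdot z$ by at most $\gamma\sigma$. Averaging $\dot z+\lambda_sz=\gamma Ds$ over time gives
$$\gamma\sigma R\ge\frac{\lambda_sv}{2\lambda_x}-O(\varepsilon).$$
Together, the last two inequalities give
$$C\ge\frac{1-O(\varepsilon)}{12\sigma^2}\,\frac{\lambda_V\lambda_s}{\Lambda\lambda_x}.$$

It remains to bound $\sigma$. Apply Theorem 1a and (S4) to the network built from the same $D$ for $A=0$ and equal time constants. This gives $\kappa\ge J/(3+\sqrt L)^2\ge J/(10(1+L))$. Since also $\kappa\ge1$, we have $2/\sigma^2\ge\kappa\ge\Phi/11$. The theorem follows because $12\cdot22<300$. ∎

### 6. Proof of Theorem 4

**Parameters.** For $N\ge5J$ we have $M\ge\max(2J,N/3)$. Lemma 3 therefore provides $D$ with $\kappa\le2K_1\Phi$. Choose
$$\rho_1=\frac\varepsilon3,\qquad\rho_2=\frac{\Lambda\varepsilon}{2\lambda_V},\qquad\gamma_i=\sigma\rho_i,\qquad\theta=\varepsilon^{2/3},\qquad b=\frac{3v}{\lambda_x}.$$
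By Lemma 2, $|E|\le\rho_1$ and $|Y|\le\rho_2$.

**Two representations of one signal.** Put $X=u+Y+W$. Since
$$\dot u=-\lambda_s(u+b\mathbf 1)+\gamma_2Ds^{(2)}+\theta s^{(3)},$$
the signal $X$ is continuous and
$$\dot X=c+f(z)-\lambda_V(Y+W)=c+f(z)-\lambda_V(X-u). \tag{S6}$$
By (6), $z+E$ satisfies the same linear equation as $X$ in its second form, with the same initial value. Hence $X=z+E$.

**Tonic firing.** Consider the longest initial interval on which spikes do not accumulate and all $W_j>-\theta$. There $W=O(\theta)$, so $\dot X=f(X)+c+O(\theta)$. For small $\varepsilon$, $X$ therefore obeys (S1).

Between spikes,
$$\dot W=I+O(\theta),\qquad I:=\lambda_s(X+b\mathbf 1)+f(X).$$
We have $\dot I=O(1)$ and
$$|\lambda_sX+f(X)|\le(\lambda_s-\lambda_x)\frac{2v}{\lambda_x}+\frac v2=\frac{2v\lambda_s}{\lambda_x}-\frac{3v}2. \tag{S7}$$
Thus $v\lambda_s/\lambda_x\le I_j\le5v\lambda_s/\lambda_x$. Each $W_j$ increases between its spikes and so stays in $[-\theta/2,\theta/2]$. All drives in (6) are bounded, so spikes cannot accumulate. The interval is therefore $[0,\infty)$.

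**Accuracy.** Define $G_j=W_j^2/(2I_j)$. A spike takes $W_j$ from $\theta/2$ to $-\theta/2$, so $G_j$ is continuous. Moreover, $G=O(\theta^2)$, and between spikes
$$\dot G_j=\frac{W_j\dot W_j}{I_j}-\frac{W_j^2\dot I_j}{2I_j^2}=W_j+O(\theta^2).$$
Take $x=X+\lambda_VG$ as the encoded signal. It is causal and absolutely continuous, and $x(0)=0$. The added term cancels $-\lambda_VW$ in (S6), up to $O(\theta^2)$. Hence
$$|x-z|\le\rho_1+O(\theta^2),$$
$$|\dot x-f(x)-c|\le\Lambda\rho_1+\lambda_V\rho_2+O(\theta^2)=\tfrac56\Lambda\varepsilon+O(\varepsilon^{4/3}).$$
This proves (4) for small $\varepsilon$.

**Spike rates.** For the output population, $E=X-z$ gives $\dot E=w-\gamma_1Ds^{(1)}$ with
$$w=\dot X+\lambda_sz=c+f(X)+\lambda_sX+O(\theta).$$
By (S7), $|w|\le2v\lambda_s/\lambda_x$ for small $\varepsilon$. Lemma 2 bounds the rate of this population by $6\kappa v\lambda_s/(\lambda_x\varepsilon)$.

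For the sensors, Lemma 2 with $w=c$ gives a rate of at most $2\kappa v\lambda_V/(\Lambda\varepsilon)$. The memory neurons fire at total rate $O(1/\theta)$. Altogether,
$$C\le\kappa\Big(6\frac{\lambda_s}{\lambda_x}+2\frac{\lambda_V}\Lambda\Big)+O(\varepsilon^{1/3}),$$
which proves the theorem. ∎
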